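\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\dd}{\mathbf{d}}

\begin{document}

\title{Subtransversality and Strong CHIP of Closed Sets\\ beyond Asplund Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei, Th\'era and Yao proved that, for certain convex-composite sets in an Asplund space, subtransversality is equivalent to the strong Fr\'echet (or limiting) CHIP together with a uniform property (G). Zheng and Ng have a result of this type for subsmooth sets, again in Asplund spaces. We prove the equivalence, with the exact constant, for subsmooth sets in an arbitrary dual space, such as $L^\infty$, $\ell^1$ or a space of measures, provided that their intersection is weak$^*$ closed. Only normals from the predual have to be tested. The equivalence also holds in every Banach space when the intersection is weakly compact. The main tool is a smooth variational principle for weak$^*$ lower semicontinuous functions which needs no geometric hypothesis on the space. It also yields fuzzy intersection formulae for predual Fr\'echet normals to arbitrary weak$^*$ closed sets. As an application, we characterize error bounds of convex-composite inequality systems in dual spaces.
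\end{abstract}

\section{Introduction and preliminary material}

\subsection{Definitions and notation}

Let $\X$ be a real Banach space with dual $\X^*$ and closed unit ball $\B_\X$. The open and closed balls with center $x$ and radius $r$ are $\B(x,r)$ and $\B[x,r]$, and $\dd(x,S)$ is the distance from $x$ to $S$.

For a closed set $S$, a point $x\in S$ and $\varepsilon\ge0$, put
\[
\hat N_\varepsilon(S,x):=\Big\{x^*\in\X^*:\ \limsup_{S\ni y\to x}\frac{\langle x^*,y-x\rangle}{\|y-x\|}\le\varepsilon\Big\}.
\]
The convex cone $\hat N(S,x):=\hat N_0(S,x)$ is the \emph{Fr\'echet normal cone}. The \emph{limiting normal cone} $N(S,x)$ consists of the weak$^*$ limits of sequences $x_n^*\in\hat N_{\varepsilon_n}(S,x_n)$ with $S\ni x_n\to x$ and $\varepsilon_n\to0$. We write $\hat\partial$ for the Fr\'echet subdifferential and $\partial$ for that of convex analysis. The \emph{Clarke subdifferential} $\partial_c\psi(x)$ of a locally Lipschitz function $\psi$ is the weak$^*$ compact convex set with support function
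\[
\psi^\circ(x;h):=\limsup_{y\to x,\ t\downarrow0}\frac{\psi(y+th)-\psi(y)}{t}.
\]
The \emph{Clarke normal cone} $N_c(S,x)$ is the weak$^*$ closure of $\R_+\partial_c\dd(\cdot,S)(x)$. The following relations hold in every Banach space (see \cite{Clarke,Mord}):
\begin{gather}
\hat N(S,x)\subseteq N(S,x)\subseteq N_c(S,x),\label{cones}\\
\hat N(S,x)\cap\B_{\X^*}=\hat\partial\dd(\cdot,S)(x)\subseteq\partial_c\dd(\cdot,S)(x)\subseteq N_c(S,x)\cap\B_{\X^*},\label{dist}\\
\partial_c(\psi_1+\psi_2)(x)\subseteq\partial_c\psi_1(x)+\partial_c\psi_2(x),\qquad
\partial_c(g\circ f)(x)\subseteq\nabla f(x)^*\partial g(f(x)).\label{calc}
\end{gather}
Here $\psi_1,\psi_2$ are locally Lipschitz, $f$ is a $C^1$ mapping between Banach spaces, and $g$ is convex and continuous. The symbol $C^1$ always refers to the Fr\'echet derivative.

Throughout, $\Z$ is a closed linear subspace of $\X^*$ which is \emph{norming}:
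\[
\|x\|=\sup\{\langle z,x\rangle:\ z\in\B_\Z\}\qquad\forall x\in\X .
\]
The terms $\Z$-compact, $\Z$-continuous and $\Z$-lower semicontinuous refer to the Hausdorff topology $\sigma(\X,\Z)$. The norm is $\Z$-lower semicontinuous, so closed balls are closed in this topology. A closed set $S$ is \emph{$\Z$-compact near $\bar x$} if $S\cap\B[\bar x,r]$ is $\Z$-compact for some $r>0$.

Two choices of $\Z$ matter most. If $\Z=\X^*$, then $\Z$-compact means weakly compact. If $\X=\Z^*$ is a dual space, then every weak$^*$ closed set is $\Z$-compact near each of its points, by the Banach--Alaoglu theorem.

\subsection{A brief survey on dual characterizations of subtransversality}

In the whole paper, $A_1,\dots,A_m$ are closed subsets of $\X$ and $\bar x\in A:=\bigcap_{i=1}^mA_i$.

\medskip\noindent\textbf{Subtransversality, strong CHIP and property (G)}\medskip

The collection $\{A_1,\dots,A_m\}$ is \emph{subtransversal at $\bar x$ with constant $\tau>0$} if
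\begin{equation}\label{str}
\dd(x,A)\le\tau\sum_{i=1}^m\dd(x,A_i)
\end{equation}
for all $x$ in a neighborhood of $\bar x$. Following \cite{WTY}, it has the \emph{strong Fr\'echet CHIP} (conical hull intersection property), respectively the \emph{strong limiting CHIP}, at $x\in A$ if
\[
\hat N(A,x)\subseteq\sum_{i=1}^m\hat N(A_i,x),\qquad\text{respectively}\qquad N(A,x)\subseteq\sum_{i=1}^mN(A_i,x).
\]
The reverse of the first inclusion always holds. Cones $P_1,\dots,P_m\subseteq\X^*$ have Jameson's \emph{property (G) with constant $\tau$} if
\[
\Big(\sum_{i=1}^mP_i\Big)\cap\B_{\X^*}\subseteq\tau\sum_{i=1}^m(P_i\cap\B_{\X^*}).
\]

For convex sets in any Banach space, subtransversality amounts to the strong CHIP and a uniform property (G) of the normal cones; see \cite{BBL,BDL,NY}. Wei, Th\'era and Yao obtained the following nonconvex version \cite[Theorem 3.4]{WTY}.

\medskip\noindent\textbf{Theorem A.} \emph{Let $\X$ and $\Y$ be Asplund spaces, let $f:\X\to\Y$ be $C^1$ with $\nabla f(\bar x)$ onto, and let $A_i=f^{-1}(C_i)$ with $C_i$ closed and convex. Then the collection is subtransversal at $\bar x$ if and only if, at all $x\in A$ near $\bar x$, the strong Fr\'echet CHIP holds and the cones $\hat N(A_i,x)$ have property (G) with a common constant. The same is true with limiting normal cones.}

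\medskip\noindent\textbf{Subsmooth sets and the Asplund hypothesis}\medskip

The sets in Theorem A are subsmooth in the sense of Aussel, Daniilidis and Thibault \cite{ADT}. The work closest to ours is that of Zheng and Ng \cite{ZN}, who gave dual characterizations of subtransversality, and of its best constant, for subsmooth sets in Asplund spaces. Their criteria for general Banach spaces, and those of \cite{ZWY}, require a decomposition of the larger cone $N_c(A,x)$. Kruger, Luke and Thao \cite{KLT} gave other Fr\'echet normal criteria, which assume that the space is Asplund or that the sets are convex.

There is a reason for this restriction. In a non-Asplund space, a proper closed set may have no nonzero Fr\'echet normal at all, and then the strong Fr\'echet CHIP says nothing. Moreover, subtransversality implies a fuzzy intersection formula for Fr\'echet normals to all closed sets only in Asplund spaces \cite[Theorem 3.2]{WTY}; see \cite{WTY2} for multifunctions. The nonconvex Fr\'echet theory thus leaves out $L^\infty$, $\ell^1$, $\ell^\infty$ and spaces of measures.

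We show that in all dual spaces the obstruction disappears for weak$^*$ closed sets. Our main result, Theorem~\ref{main}, contains Theorem A and the Asplund subsmooth case. It extends the equivalence to weak$^*$ closed intersections in any dual space, and to weakly compact intersections in any Banach space.

\medskip\noindent\textbf{Smooth variational principles}\medskip

Fr\'echet normals are usually produced by a smooth variational principle. Those of Borwein and Preiss \cite{BP} and of Deville, Godefroy and Zizler \cite{DGZ} need a smooth norm or bump function. Those of Stegall \cite{St} and of Deville and Maaden \cite{DM} need the Radon--Nikod\'ym property. The space $L^\infty(0,1)$ has none of these. For \emph{convex} weak$^*$ closed sets, however, Phelps \cite{Ph} proved in every dual space that the points supported by predual functionals are norm dense in the boundary. Theorems~\ref{svp} and~\ref{proj} below are nonconvex counterparts of his result. We have not found them in the literature.

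\subsection{Organization of the paper}

Section 2 collects facts on subsmooth sets and approximate projections. Section 3 proves the variational principle, then necessary conditions for subtransversality of weak$^*$ closed sets, and then the equivalence theorem, followed by two examples which mark its limits. Section 4 treats error bounds, and Section 5 concludes.

\section{Preliminaries}

The material of this section is essentially known; compare \cite{ADT,ZN,ZWY}. We begin with the approximate projection theorem of Zheng and Ng \cite[Theorem 3.1]{ZN}.

\begin{lemma}\label{znproj}
Let $S\subseteq\X$ be nonempty and closed, $x\notin S$ and $\beta\in(0,1)$. There are $a\in S$ and $a^*\in N_c(S,a)$ with $\|a^*\|=1$ and
\begin{equation}\label{P}
\beta\|x-a\|\le\min\{\dd(x,S),\ \langle a^*,x-a\rangle\}.
\end{equation}
If $\X$ is Asplund, one can take $a^*\in\hat N(S,a)$.
\end{lemma}

\begin{definition}
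Let $S$ be closed and $\bar x\in S$.
\begin{itemize}
\item[(i)] $S$ is \emph{subsmooth at $\bar x$} \cite{ADT} if for every $\gamma>0$ there is $r>0$ such that
\begin{equation}\label{subs}
\langle x^*,y-x\rangle\le\gamma\|x^*\|\,\|y-x\|\qquad\forall x,y\in S\cap\B(\bar x,r),\ \forall x^*\in N_c(S,x).
\end{equation}
\item[(ii)] $S$ has the \emph{$\Z$-projection property at $\bar x$} if there is $r>0$ such that, for all $x\in\B(\bar x,r)\setminus S$ and $\beta\in(0,1)$, inequality \eqref{P} holds with some $a\in S$ and $a^*\in\hat N(S,a)\cap\B_\Z$.
\end{itemize}
\end{definition}

If $S$ is subsmooth at $\bar x$, then \eqref{subs} with $x=\bar x$ shows that the three cones in \eqref{cones} coincide at $\bar x$. In (ii) it is enough to consider $\beta>1/2$, and then \eqref{P} gives
\begin{equation}\label{three}
\|a-\bar x\|\le3\|x-\bar x\|.
\end{equation}

\begin{lemma}\label{transfer}
Let $S$ be closed and $x\in S$. Let $\psi:\X\to\R$ be locally Lipschitz, with $\psi=0$ on $S$ and $\dd(\cdot,S)\le\psi$ near $x$. Then
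\[
\hat N(S,x)\cap\B_{\X^*}\subseteq\partial_c\psi(x).
\]
If moreover $\partial_c\psi(x)\subseteq\hat N(S,x)$, then $\hat N(S,x)=N(S,x)=N_c(S,x)$.
\end{lemma}

\begin{proof}
Fix $h\in\X$. Given $y\in\X$ and $t>0$, choose $a\in S$ with $\|y-a\|\le\dd(y,S)+t^2$. As $y\to x$ and $t\downarrow0$, we have $a\to x$, and eventually
\[
\dd(y+th,S)-\dd(y,S)\le\dd(a+th,S)+t^2\le\psi(a+th)-\psi(a)+t^2 .
\]
Thus $\dd(\cdot,S)^\circ(x;h)\le\psi^\circ(x;h)$, so $\partial_c\dd(\cdot,S)(x)\subseteq\partial_c\psi(x)$. The first assertion follows from \eqref{dist}.

Under the additional hypothesis we obtain $\hat N(S,x)\cap\B_{\X^*}=\partial_c\dd(\cdot,S)(x)$, which is weak$^*$ compact. By the Krein--\v Smulian theorem, the convex cone $\hat N(S,x)$ is weak$^*$ closed. Hence it equals $N_c(S,x)$.
\end{proof}

\begin{lemma}\label{composite}
Let $f:\X\to\Y$ be a $C^1$ mapping into a Banach space, let $C\subseteq\Y$ be closed and convex, and let $\bar x\in S:=f^{-1}(C)$. Suppose that for some $\kappa,r>0$
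\begin{equation}\label{msq}
\dd(x,S)\le\kappa\,\dd(f(x),C)\qquad\forall x\in\B(\bar x,r).
\end{equation}
Then $S$ is subsmooth at every point of $S\cap\B(\bar x,r)$.
\end{lemma}

\begin{proof}
Let $\psi:=\kappa\,\dd(f(\cdot),C)$ and $x\in S\cap\B(\bar x,r)$. By \eqref{calc}, each $x^*\in\partial_c\psi(x)$ has the form $\nabla f(x)^*y^*$ with $y^*\in N(C,f(x))$ and $\|y^*\|\le\kappa$. Therefore
\[
\langle x^*,u-x\rangle\le\kappa\|f(u)-f(x)-\nabla f(x)(u-x)\|\qquad\forall u\in S .
\]
In particular $\partial_c\psi(x)\subseteq\hat N(S,x)$. By Lemma~\ref{transfer}, the same inequality holds for every $x^*\in N_c(S,x)\cap\B_{\X^*}$. Since $\nabla f$ is continuous, its right side is $o(\|u-x\|)$ when $u$ and $x$ tend to a common point.
\end{proof}

Condition \eqref{msq} holds under Robinson's condition $0\in\operatorname{int}(f(\bar x)+\nabla f(\bar x)\X-C)$, see \cite[Theorem 2.87]{BS}. In particular, it holds when $\nabla f(\bar x)$ is onto.

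\section{Subtransversality and Strong CHIP of Closed Sets in a Banach Space}

We first construct Fr\'echet normals to $\Z$-compact sets. The norm of $\X$ may have no uniform smooth approximation. On a $\Z$-compact set, however, it can be replaced by a smooth minorant at an arbitrarily small cost in the \emph{minimal value} of a given problem. The next lemma makes this precise. It combines Dini's covering argument with the usual exponential smoothing of a maximum.

\begin{lemma}\label{smooth}
Let $K\subseteq\X$ be nonempty and $\Z$-compact, and let $f:K\to\R\cup\{+\infty\}$ be proper and $\Z$-lower semicontinuous. Let $D\subseteq\Z$ be nonempty, bounded and convex, let $w\in\X$, and put $g(x):=\sup_{z\in D}\langle z,x-w\rangle$. For every $\eta>0$ there is a convex, $\Z$-continuous, $C^1$ function $\psi:\X\to\R$ such that
\[
\psi\le g\ \text{ on }\X,\qquad\nabla\psi(\X)\subseteq D,\qquad\min_K(f+\psi)\ge\min_K(f+g)-\eta .
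\]
\end{lemma}

\begin{proof}
The function $f+g$ is proper and $\Z$-lower semicontinuous, so $\mu:=\min_K(f+g)$ exists and is finite. The sets
\[
\{x\in K:\ f(x)+\langle z,x-w\rangle>\mu-\eta/2\},\qquad z\in D,
\]
are relatively open for $\sigma(\X,\Z)$ and cover $K$. Let $z_1,\dots,z_n$ give a finite subcover. Choose $k>0$ with $(\log n)/k\le\eta/2$ and define
\[
\psi(x):=\frac1k\log\Big(\frac1n\sum_{j=1}^n\exp\big(k\langle z_j,x-w\rangle\big)\Big).
\]
This function is convex, $\Z$-continuous and $C^1$, and each of its derivatives is a convex combination of $z_1,\dots,z_n$. The two required inequalities follow from
\[
\max_j\langle z_j,x-w\rangle-\eta/2\le\psi(x)\le\max_j\langle z_j,x-w\rangle .\qedhere
\]
\end{proof}

Iterating the lemma gives a smooth variational principle with the constants of Ekeland's principle. The idea of summing a sequence of small perturbations is that of Borwein and Preiss \cite{BP}. Here each perturbation is built from the function being minimized, and not from a smooth norm.

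\begin{theorem}\label{svp}
Let $K\subseteq\X$ be nonempty and $\Z$-compact, and let $f:K\to\R\cup\{+\infty\}$ be proper and $\Z$-lower semicontinuous. Let $\varepsilon,\lambda>0$ and $x_0\in K$ satisfy
\[
f(x_0)<\min_Kf+\varepsilon\lambda .
\]
Then there are $u\in K$ and a convex $C^1$ function $\phi:\X\to\R$ such that
\[
\|u-x_0\|<\lambda,\qquad\nabla\phi(\X)\subseteq\varepsilon\B_\Z,\qquad(f+\phi)(u)=\min_K(f+\phi).
\]
\end{theorem}

\begin{proof}
Choose positive numbers $\varepsilon_n,\lambda_n$ $(n\ge0)$ with $\sum_n\varepsilon_n\le\varepsilon$, $\sum_n\lambda_n<\lambda$ and $f(x_0)\le\min_Kf+\varepsilon_0\lambda_0$. Starting from $\phi_0:=0$, we construct points $x_n\in K$ and $\Z$-continuous functions $\phi_n$ such that
\begin{equation}\label{ind}
(f+\phi_n)(x_n)\le\min_K(f+\phi_n)+\varepsilon_n\lambda_n .
\end{equation}

Suppose that $x_n$ and $\phi_n$ are given. Put $g_n:=\varepsilon_n\|\cdot-x_n\|$, and let $x_{n+1}$ minimize the $\Z$-lower semicontinuous function $f+\phi_n+g_n$ on $K$. Comparing its values at $x_{n+1}$ and $x_n$, and using \eqref{ind}, we get
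\begin{equation}\label{step}
\varepsilon_n\|x_{n+1}-x_n\|\le(f+\phi_n)(x_n)-(f+\phi_n)(x_{n+1})\le\varepsilon_n\lambda_n .
\end{equation}
Since $\Z$ is norming, $g_n$ is the function $g$ of Lemma~\ref{smooth} for $D=\varepsilon_n\B_\Z$ and $w=x_n$. Apply that lemma to $f+\phi_n$ with $\eta=\varepsilon_{n+1}\lambda_{n+1}$, and call the resulting function $\psi_n$. As $\psi_n\le g_n$,
\[
(f+\phi_n+\psi_n)(x_{n+1})\le\min_K(f+\phi_n+g_n)\le\min_K(f+\phi_n+\psi_n)+\varepsilon_{n+1}\lambda_{n+1}.
\]
So \eqref{ind} holds at the next index with $\phi_{n+1}:=\phi_n+\psi_n-\psi_n(x_0)$.

We have $\phi_n(x_0)=0$ and $\nabla\psi_n(\X)\subseteq\varepsilon_n\B_\Z$. Hence $(\nabla\phi_n)$ converges uniformly on $\X$, and $(\phi_n)$ converges uniformly on bounded sets. The limit $\phi$ is convex and $C^1$, and $\nabla\phi(\X)\subseteq\varepsilon\B_\Z$ because $\Z$ is closed.

By \eqref{step}, $(x_n)$ converges in norm to a point $u$ with $\|u-x_0\|<\lambda$. The set $K$ is norm closed, so $u\in K$. Also $\phi_n(x_n)\to\phi(u)$ and $f(u)\le\liminf_nf(x_n)$. For every $y\in K$, \eqref{ind} gives
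\[
f(x_n)+\phi_n(x_n)\le f(y)+\phi_n(y)+\varepsilon_n\lambda_n .
\]
Letting $n\to\infty$, we obtain $(f+\phi)(u)\le(f+\phi)(y)$.
\end{proof}

The function $f$ attains its minimum without any perturbation. What matters in Theorem~\ref{svp} is that $u$ is close to $x_0$ \emph{in norm}. This lets us cut a problem down to a closed ball and still find a minimizer in the open ball, as in the following consequence.

\begin{corollary}
Let $\X=\Z^*$, and let $f:\X\to\R\cup\{+\infty\}$ be proper and weak$^*$ lower semicontinuous. Then the points $u$ with $\hat\partial f(u)\cap\Z\ne\emptyset$ are norm dense in the domain of $f$.
\end{corollary}

\begin{proof}
Let $f(x_0)<+\infty$ and $\lambda>0$. Apply Theorem~\ref{svp} with $K=\B[x_0,\lambda]$ and $\varepsilon$ large enough. Then $u\in\B(x_0,\lambda)$ is a local minimizer of $f+\phi$ on $\X$, so $-\nabla\phi(u)\in\hat\partial f(u)$.
\end{proof}

We can now prove the Fr\'echet part of Lemma~\ref{znproj} for $\Z$-compact sets in any Banach space.

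\begin{theorem}\label{proj}
A closed set $S$ which is $\Z$-compact near $\bar x\in S$ has the $\Z$-projection property at $\bar x$.
\end{theorem}

\begin{proof}
Let $K:=S\cap\B[\bar x,r]$ be $\Z$-compact. Take $x\in\B(\bar x,r/3)\setminus S$ and put $d:=\dd(x,S)\in(0,r/3)$. Points of $S\setminus K$ are at distance more than $2r/3$ from $x$. Hence $\|\cdot-x\|$ attains the minimal value $d$ on $K$, at a point $x_0$ with $\|x_0-\bar x\|<2r/3$.

Let $\varepsilon\in(0,r/3)$. Lemma~\ref{smooth}, with $f=0$, $D=\B_\Z$ and $w=x$, gives a convex, $\Z$-continuous, $C^1$ function $\psi$ with
\[
\psi\le\|\cdot-x\|,\qquad\nabla\psi(\X)\subseteq\B_\Z,\qquad\min_K\psi>d-\varepsilon^2 .
\]
Then $\psi(x_0)\le d<\min_K\psi+\varepsilon^2$. By Theorem~\ref{svp} with $\lambda=\varepsilon$, there is a $C^1$ function $\phi$ with $\nabla\phi(\X)\subseteq\varepsilon\B_\Z$ such that $\psi+\phi$ attains its minimum on $K$ at a point $a$ with $\|a-x_0\|<\varepsilon$. Since $\|a-\bar x\|<r$, the point $a$ is a local minimizer of $\psi+\phi$ on $S$. Therefore
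\[
a^*:=-\frac{\nabla\psi(a)+\nabla\phi(a)}{1+\varepsilon}\in\hat N(S,a)\cap\B_\Z .
\]
By convexity and $\psi(x)\le0$, we have $-\langle\nabla\psi(a),x-a\rangle\ge\psi(a)-\psi(x)>d-\varepsilon^2$. Consequently
\[
\|x-a\|\le d+\varepsilon,\qquad\langle a^*,x-a\rangle\ge\frac{d-\varepsilon^2-\varepsilon(d+\varepsilon)}{1+\varepsilon}.
\]
Both bounds tend to $d>0$ as $\varepsilon\downarrow0$. So, for a given $\beta\in(0,1)$, \eqref{P} holds when $\varepsilon$ is small.
\end{proof}

We turn to necessary conditions for subtransversality. For $x\in A$ and $\tau,\varepsilon>0$, put
\[
\Sigma(x,\tau,\varepsilon):=\bigcup\Big\{\sum_{i=1}^m\big(\hat N(A_i,x_i)\cap\tau\B_\Z\big):\ x_i\in A_i\cap\B(x,\varepsilon),\ i=1,\dots,m\Big\}+\varepsilon\B_\Z .
\]
The next theorem gives, for predual normals in any dual space, the fuzzy formulae proved for Asplund spaces in \cite[Theorems 3.1 and 3.2]{WTY}. The sets need not be subsmooth, and part (i) needs no qualification condition. The decoupling by a penalty term is standard (see \cite[Chapter 3]{BZ}).

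\begin{theorem}\label{fuzzy}
Let $\X=\Z^*$, let $A_1,\dots,A_m$ be weak$^*$ closed, and let $x\in A$ and $\varepsilon>0$.
\begin{itemize}
\item[\rm(i)] $\hat N(A,x)\cap\Z\subseteq\bigcup_{\tau>0}\Sigma(x,\tau,\varepsilon)$.
\item[\rm(ii)] If the collection is subtransversal at $x$ with constant $\tau$, then
\begin{equation}\label{fz}
\hat N(A,x)\cap\B_\Z\subseteq\Sigma(x,\tau,\varepsilon).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Let $x^*\in\hat N(A,x)\cap\Z$, with $\|x^*\|\le1$ in case (ii). Put $\gamma:=\varepsilon/(2m+2)$. By \eqref{dist}, there is $\rho\in(0,\varepsilon)$ such that
\begin{equation}\label{fr}
\langle x^*,y-x\rangle\le\|x^*\|\,\dd(y,A)+\gamma\|y-x\|\qquad\forall y\in\B[x,\rho].
\end{equation}
In case (ii), take $\rho$ so small that \eqref{str} also holds on $\B[x,\rho]$.

Give $\X^{m+1}$ the sum norm, so that it is the dual of $\Z^{m+1}$ with the maximum norm. The set
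\[
K:=\B[x,\rho]\times\prod_{i=1}^m\big(A_i\cap\B[x,\rho]\big)
\]
is weak$^*$ compact and contains $w:=(x,\dots,x)$. For $\tau>0$ and $y=(y_0,\dots,y_m)$, let
\[
g_\tau(y):=\gamma\|y_0-x\|-\langle x^*,y_0-x\rangle+\tau\sum_{i=1}^m\|y_0-y_i\| .
\]
Then $g_\tau(y)=\sup_{z\in D}\langle z,y-w\rangle$, where $D\subseteq\Z^{m+1}$ is the bounded convex set of all
\begin{equation}\label{D}
\Big(z_0-x^*+\sum_{i=1}^mz_i,\,-z_1,\dots,-z_m\Big),\qquad z_0\in\gamma\B_\Z,\quad z_1,\dots,z_m\in\tau\B_\Z .
\end{equation}

We claim that $\min_Kg_\tau>-\gamma\rho$ for some $\tau$ in case (i), and for the given $\tau$ in case (ii). In case (ii), \eqref{str} and \eqref{fr} give $g_\tau\ge0$ on $K$. In case (i), the sets $\{y\in K:g_k(y)\le-\gamma\rho\}$, $k=1,2,\dots$, are weak$^*$ compact and decreasing. A common point $y$ would satisfy $y_0=y_1=\dots=y_m\in A$, and then $g_k(y)\ge0$ by \eqref{fr}, which is impossible. So one of these sets is empty, and the claim follows.

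Lemma~\ref{smooth} now gives a weak$^*$ continuous $C^1$ function $\psi\le g_\tau$ with derivatives in $D$ and $\min_K\psi>-\gamma\rho$. Thus $\psi(w)\le0<\min_K\psi+\gamma\rho$. By Theorem~\ref{svp}, there is a $C^1$ function $\phi$, with derivatives in $(\gamma\B_\Z)^{m+1}$, such that $\psi+\phi$ attains its minimum on $K$ at a point $u=(x_0,\dots,x_m)$ with $\sum_{i=0}^m\|x_i-x\|<\rho$.

Write $\nabla\psi(u)$ in the form \eqref{D}, and $\nabla\phi(u)=(e_0,\dots,e_m)$. Every $x_i$ lies in the open ball $\B(x,\rho)$. Varying one component at a time, we obtain
\[
x^*=z_0+e_0+\sum_{i=1}^mz_i,\qquad z_i-e_i\in\hat N(A_i,x_i)\quad(i=1,\dots,m).
\]
Put $x_i^*:=\frac{\tau}{\tau+\gamma}(z_i-e_i)$. Then $x_i^*\in\hat N(A_i,x_i)\cap\tau\B_\Z$ and $\|x_i^*-z_i\|\le2\gamma$. Hence $\|x^*-\sum_{i=1}^mx_i^*\|\le(2m+2)\gamma=\varepsilon$, and $x^*\in\Sigma(x,\tau,\varepsilon)$.
\end{proof}

For subsmooth sets, an approximate decomposition of this kind is also sufficient. Once approximate projections are available, the argument is that of Zheng and Ng \cite{ZN}.

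\begin{lemma}\label{suff}
Let each $A_i$ be subsmooth at $\bar x$, and let $A$ have the $\Z$-projection property at $\bar x$. Let $\tau,\delta>0$. Suppose that for all $a\in A\cap\B(\bar x,\delta)$, $a^*\in\hat N(A,a)\cap\B_\Z$ and $\varepsilon>0$ there are
\begin{equation}\label{dec}
x_i\in A_i\cap\B(a,\varepsilon),\quad x_i^*\in N_c(A_i,x_i)\cap\tau\B_{\X^*}\quad\text{with}\quad\Big\|a^*-\sum_{i=1}^mx_i^*\Big\|\le\varepsilon .
\end{equation}
Then the collection is subtransversal at $\bar x$ with every constant $\tau'>\tau$.
\end{lemma}

\begin{proof}
Choose $\beta\in(1/2,1)$ and $\gamma>0$ with $\tau(1+\gamma)\le\tau'(\beta-m\tau\gamma)$. Choose $r\in(0,\delta)$ so that the projection property holds with radius $r$ and \eqref{subs} holds for every $A_i$.

Let $x\in\B(\bar x,r/3)\setminus A$. Take $a\in A$ and $a^*\in\hat N(A,a)\cap\B_\Z$ satisfying \eqref{P} for $S=A$. By \eqref{three}, $\|a-\bar x\|<r$. Let $0<\varepsilon<\min\{r/3,\,r-\|a-\bar x\|\}$. Take $x_i,x_i^*$ as in \eqref{dec}, and $y_i\in A_i$ with $\|x-y_i\|\le\dd(x,A_i)+\varepsilon$. Both $x_i$ and $y_i$ lie in $\B(\bar x,r)$. So \eqref{subs} gives
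\begin{align*}
\langle x_i^*,x-a\rangle&=\langle x_i^*,x-y_i\rangle+\langle x_i^*,y_i-x_i\rangle+\langle x_i^*,x_i-a\rangle\\
&\le\tau\big(\|x-y_i\|+\gamma\|y_i-x_i\|+\varepsilon\big)\\
&\le\tau(1+\gamma)\big(\dd(x,A_i)+2\varepsilon\big)+\tau\gamma\|x-a\| .
\end{align*}
Summing over $i$ and letting $\varepsilon\downarrow0$, with $a$ and $a^*$ fixed, we get
\[
\beta\|x-a\|\le\langle a^*,x-a\rangle\le\tau(1+\gamma)\sum_{i=1}^m\dd(x,A_i)+m\tau\gamma\|x-a\| .
\]
Therefore $\dd(x,A)\le\|x-a\|\le\tau'\sum_{i=1}^m\dd(x,A_i)$.
\end{proof}

The following theorem is the main result.

\begin{theorem}\label{main}
Let $\X$ be a Banach space, and let each $A_i$ be subsmooth at every point of $A$ near $\bar x$. Assume that $A$ has the $\Z$-projection property at $\bar x$. This assumption holds in each of the following cases:
\begin{itemize}
\item[\rm(a)] $A$ is $\Z$-compact near $\bar x$; in particular, $\X=\Z^*$ and $A$ is weak$^*$ closed, or $\Z=\X^*$ and $A$ is weakly compact;
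\item[\rm(b)] $\Z=\X^*$ and $\X$ is Asplund;
\item[\rm(c)] $\Z=\X^*$ and $\hat N(A,x)=N_c(A,x)$ for all $x\in A$ near $\bar x$.
\end{itemize}
Then the four assertions below are equivalent:
\begin{itemize}
\item[\rm(i)] $\{A_1,\dots,A_m\}$ is subtransversal at $\bar x$ with some constant $\tau>0$;
\item[\rm(ii)] for some $\tau,\delta>0$ and all $x\in A\cap\B(\bar x,\delta)$, the strong Fr\'echet CHIP holds at $x$ and the cones $\hat N(A_i,x)$ have property (G) with constant $\tau$;
\item[\rm(iii)] for some $\tau,\delta>0$ and all $x\in A\cap\B(\bar x,\delta)$, the strong limiting CHIP holds at $x$ and the cones $N(A_i,x)$ have property (G) with constant $\tau$;
\item[\rm(iv)] for some $\tau,\delta>0$ and all $x\in A\cap\B(\bar x,\delta)$,
\[
\hat N(A,x)\cap\B_\Z\subseteq\tau\sum_{i=1}^m\big(\hat N(A_i,x)\cap\B_{\X^*}\big).
\]
\end{itemize}
Moreover, the infimum of the admissible constants $\tau$ is the same in {\rm(i)--(iv)}.
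\end{theorem}

\begin{proof}
The projection property follows from Theorem~\ref{proj} in case (a), from Lemma~\ref{znproj} in case (b), and from Lemma~\ref{znproj} and \eqref{three} in case (c). By subsmoothness, for all $x\in A$ near $\bar x$,
\begin{equation}\label{reg}
\hat N(A_i,x)=N(A_i,x)=N_c(A_i,x)\qquad(i=1,\dots,m).
\end{equation}

(i)$\Rightarrow$(iii). Let $\psi:=\tau\sum_i\dd(\cdot,A_i)$, and let $x\in A$ be near $\bar x$. Then $\psi=0$ on $A$ and $\dd(\cdot,A)\le\psi$ near $x$. By \eqref{dist}, \eqref{calc} and \eqref{reg},
\[
\partial_c\psi(x)\subseteq\tau\sum_{i=1}^m\big(\hat N(A_i,x)\cap\B_{\X^*}\big)\subseteq\hat N(A,x).
\]
Lemma~\ref{transfer} gives $\hat N(A,x)=N(A,x)=N_c(A,x)$ and
\[
N(A,x)\cap\B_{\X^*}\subseteq\tau\sum_{i=1}^m\big(N(A_i,x)\cap\B_{\X^*}\big).
\]
This implies the strong limiting CHIP. It also implies property (G) with constant $\tau$, since $\sum_iN(A_i,x)=\sum_i\hat N(A_i,x)\subseteq N(A,x)$.

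(iii)$\Rightarrow$(ii). This holds with the same $\tau$, by \eqref{reg} and $\hat N(A,x)\subseteq N(A,x)$.

(ii)$\Rightarrow$(iv). This holds with the same $\tau$, since $\B_\Z\subseteq\B_{\X^*}$.

(iv)$\Rightarrow$(i). Lemma~\ref{suff}, with $x_i=a$, gives (i) with every constant larger than $\tau$. The four infima therefore coincide.
\end{proof}

\begin{remark}
Case (a) is the new one. Cases (b) and (c) are essentially due to Zheng and Ng \cite{ZN}.

The proof of (i)$\Rightarrow$(iii)$\Rightarrow$(ii) does not use the projection property, and it shows that (i) implies the equality in (c). Hence, for such subsmooth sets in an arbitrary Banach space, (i) holds if and only if (ii) holds and $A$ has the $\X^*$-projection property at $\bar x$.
\end{remark}

We now specialize to convex-composite sets. Part (a) below is Theorem A with both Asplund hypotheses removed and with the exact constant. It does not need Theorem~\ref{svp}. Part (b) allows different inner mappings and needs no surjectivity.

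\begin{corollary}\label{cc}
Let $\X,\Y_1,\dots,\Y_m$ be Banach spaces, and let $A_i=f_i^{-1}(C_i)$, where $f_i:\X\to\Y_i$ is $C^1$ and $C_i$ is closed and convex. The conclusions of Theorem~\ref{main} hold in each of the following cases:
\begin{itemize}
\item[\rm(a)] $\Z=\X^*$, all $f_i$ equal one mapping $f$, and $\nabla f(\bar x)$ is onto;
\item[\rm(b)] $\X=\Z^*$, each pair $(f_i,C_i)$ separately satisfies \eqref{msq}, and each $f_i$ is weak$^*$-to-weak continuous on bounded sets.
\end{itemize}
\end{corollary}

\begin{proof}
In both cases, Lemma~\ref{composite} gives the subsmoothness of the sets $A_i$. In case (a) it also applies to $A=f^{-1}(\bigcap_iC_i)$, so we are in case (c) of Theorem~\ref{main}. In case (b) the sets $C_i$ are weakly closed. Hence $A\cap\B[\bar x,1]$ is weak$^*$ compact, and we are in case (a) of Theorem~\ref{main}.
\end{proof}

If all the sets are weak$^*$ closed, there is a criterion which involves the predual alone. For sets in $L^\infty(0,1)$ it uses only integrable functions, and no finitely additive measures.

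\begin{corollary}\label{predual}
Let $\X=\Z^*$, and let each $A_i$ be weak$^*$ closed and subsmooth at $\bar x$. The collection is subtransversal at $\bar x$ if and only if there are $\tau,\delta>0$ such that \eqref{fz} holds for all $x\in A\cap\B(\bar x,\delta)$ and all $\varepsilon>0$. The infimum of such $\tau$ equals the infimum of the subtransversality constants at $\bar x$.
\end{corollary}

\begin{proof}
Subtransversality at $\bar x$ with constant $\tau$ implies the same at all nearby points of $A$, so necessity follows from Theorem~\ref{fuzzy}(ii). Sufficiency, with any larger constant, follows from Theorem~\ref{proj} and Lemma~\ref{suff}.
\end{proof}

The first example below shows that weak$^*$ closedness cannot be weakened to norm closedness in case (a) of Theorem~\ref{main}. The second shows that the fuzzy inclusion in Corollary~\ref{predual} cannot be replaced by an exact one.

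\begin{example}
Let $\X:=\ell^1\times\R$ with the sum norm, which is a dual space, and let $(e_n)$ be the unit vector basis of $\ell^1$. For $y\in\ell^1$ put
\[
p(y):=\sum_{n\ge2}|y_n|-y_1,\qquad h(y):=\big(\min\{p(y),0\}\big)^2 .
\]
The function $p$ is $1$-Lipschitz. Let $A_1:=\ell^1\times\{0\}$ and let $A_2$ be the epigraph of $h$. Then $A=S\times\{0\}$, where $S:=\{p\ge0\}$.

Both sets are subsmooth at every $(y,0)\in A$. This is clear for the convex set $A_1$. For $A_2$, note that $h$ is $2\rho$-Lipschitz on $\B(y,\rho)$. The nonzero Clarke normals to $A_2$ occur at points $(v,h(v))$, and they are the positive multiples of $(\xi,-1)$ with $\xi\in\partial_ch(v)$ \cite[Section 2.4]{Clarke}. For $v,v'\in\B(y,\rho)$ and $t'\ge h(v')$ we have
\[
\langle\xi,v'-v\rangle-(t'-h(v))\le4\rho\|v'-v\|,
\]
which gives \eqref{subs} with $\gamma=4\rho$.

Next let $(y^*,s)\in\hat N_\varepsilon(A,(y,0))$, and let $v\in\ell^1$ have norm one. For $t>0$ choose $n\ge2$ with $|y_n+tv_n|\le t/2$. Then
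\[
p(y+tv\pm2te_n)\ge p(y+tv)+t\ge0 .
\]
So both points $y+tv\pm2te_n$ lie in $S$, at a distance between $t$ and $3t$ from $y$. Averaging the two $\varepsilon$-normal inequalities and letting $t\downarrow0$ gives $\langle y^*,v\rangle\le3\varepsilon$. Thus $\|y^*\|\le3\varepsilon$, and for every $x\in A$
\[
N(A_2,x)=\hat N(A_2,x)\subseteq\hat N(A,x)=N(A,x)=\{0\}\times\R=\hat N(A_1,x)=N(A_1,x).
\]
Hence (ii), (iii) and (iv) of Theorem~\ref{main} hold with $\tau=1$. However, the points $x_t:=(te_1,0)\in A_1$, $t>0$, satisfy $\dd(x_t,A)\ge t$ and $\dd(x_t,A_2)\le t^2$. So the collection is not subtransversal at the origin.
\end{example}

\begin{example}
Let $\X:=\ell^\infty$, $\Z:=\ell^1$, $\bar x:=(1-1/n)_{n\ge1}$ and $\mathbf 1:=(1,1,\dots)$. The sets $A_1:=\B_\X$ and $A_2:=\bar x+\R\mathbf 1$ are convex and weak$^*$ closed, and $A=\bar x+[-1,0]\mathbf 1$. On $A_2$ we have $\dd(\cdot,A)=\dd(\cdot,A_1)$, so \eqref{str} holds everywhere with $\tau=2$. The first coordinate functional belongs to $\hat N(A,\bar x)\cap\Z$ but not to $\hat N(A_2,\bar x)$. Since $\hat N(A_1,\bar x)\cap\Z=\{0\}$, it is not a sum of predual normals to $A_1$ and $A_2$ at $\bar x$.
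\end{example}

\section{Applications to Error Bounds of Convex-Composite Systems}

For $i=1,\dots,m$, let $\Y_i$ be a Banach space, let $f_i:\X\to\Y_i$ be $C^1$, and let $g_i:\Y_i\to\R$ be convex and continuous. Put $\varphi_i:=g_i\circ f_i$ and $A_i:=\{\varphi_i\le0\}$, so that $A$ is the solution set of
\begin{equation}\label{sys}
\varphi_1(x)\le0,\ \dots,\ \varphi_m(x)\le0 .
\end{equation}
Write $t^+:=\max\{t,0\}$. The system has a \emph{local error bound at $\bar x\in A$ with constant $\eta>0$} if $\dd(x,A)\le\eta\sum_i\varphi_i(x)^+$ for all $x$ near $\bar x$. For $x\in A$ put
\[
I(x):=\{i:\varphi_i(x)=0\},\qquad M(x):=\sum_{i\in I(x)}[0,1]\,\nabla f_i(x)^*\partial g_i(f_i(x)),
\]
where an empty sum is $\{0\}$. The next theorem extends \cite[Theorem 4.2]{WTY} beyond Asplund spaces. Its sufficiency part follows the argument given there, with Theorem~\ref{proj} supplying the normals.

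\begin{theorem}\label{eb}
Let $\X=\Z^*$ and let $A$ be weak$^*$ closed, or, more generally, let $A$ have the $\Z$-projection property at $\bar x$. Then \eqref{sys} has a local error bound at $\bar x$ if and only if there are $\eta,\delta>0$ such that
\begin{equation}\label{bcq}
\hat N(A,x)\cap\B_\Z\subseteq\eta M(x)\qquad\forall x\in A\cap\B(\bar x,\delta).
\end{equation}
The infimum of such $\eta$ equals the infimum of the error bound constants at $\bar x$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose that the error bound holds with constant $\eta$, and put $\psi:=\eta\sum_ig_i^+\circ f_i$. The subdifferential of $g_i^+$ at $y$ is $\{0\}$ if $g_i(y)<0$, and $[0,1]\partial g_i(y)$ if $g_i(y)=0$. So \eqref{calc} gives $\partial_c\psi(x)\subseteq\eta M(x)$ for $x\in A$, and Lemma~\ref{transfer} yields \eqref{bcq}.

\emph{Sufficiency.} Let $\eta'>\eta$. Choose $\beta\in(1/2,1)$ and $\gamma>0$ with $\eta\le\eta'(\beta-m\eta\gamma)$. Each $\partial g_i$ is locally bounded and each $f_i$ is $C^1$. Hence there is $r\in(0,\delta)$ such that, for all $i$, all $x,a\in\B(\bar x,r)$ and all $y^*\in\partial g_i(f_i(a))$,
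\begin{equation}\label{lin}
\langle y^*,\nabla f_i(a)(x-a)\rangle\le\langle y^*,f_i(x)-f_i(a)\rangle+\gamma\|x-a\|\le\varphi_i(x)-\varphi_i(a)+\gamma\|x-a\| .
\end{equation}
We may assume that the projection property holds with radius $r$.

Let $x\in\B(\bar x,r/3)\setminus A$, and take $a\in A$ and $a^*\in\hat N(A,a)\cap\B_\Z$ satisfying \eqref{P} for $S=A$. By \eqref{three} and \eqref{bcq}, $a\in\B(\bar x,r)$ and $a^*\in\eta M(a)$. Since $\varphi_i(a)=0$ for $i\in I(a)$, \eqref{lin} gives
\[
\beta\|x-a\|\le\langle a^*,x-a\rangle\le\eta\sum_{i=1}^m\varphi_i(x)^++m\eta\gamma\|x-a\| .
\]
Thus $\dd(x,A)\le\eta'\sum_i\varphi_i(x)^+$.
\end{proof}

\begin{example}
Let $\X=L^\infty(0,1)$ and $\Z=L^1(0,1)$, and define $V:\X\to C[0,1]$ by $(Vu)(t):=\int_0^tu(s)\,ds$. Let $F$ be any $C^1$ mapping from $C[0,1]$ to a Banach space, and let $C$ be a nonempty closed convex subset of that space. Consider the control and state constraints
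\[
\|u\|_\infty-1\le0,\qquad\dd(F(Vu),C)\le0 .
\]
The functions $Vu$, $u\in\B_\X$, are equi-Lipschitz, so $V$ is weak$^*$-to-norm continuous on $\B_\X$. Hence the solution set, which is in general nonconvex, is weak$^*$ compact. Theorem~\ref{eb} characterizes the local error bound at every solution in terms of integrable Fr\'echet normals.
\end{example}

\section{Conclusions}

In the characterization of subtransversality by the strong Fr\'echet CHIP and property (G), the Asplund hypothesis serves only to supply Fr\'echet normals to the intersection. We have shown that weak or weak$^*$ compactness supplies them in any Banach space. The characterization therefore holds, with its exact constant, for subsmooth sets with weak$^*$ closed intersection in every dual space, and only predual normals need to be decomposed. Fuzzy intersection formulae and error bound criteria extend to the same setting. We do not know whether the formulae of Theorem~\ref{fuzzy} remain true for weak$^*$ closed sets when $\Z$ is replaced by $\X^*$ on both sides.

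\end{document}
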